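# Every Spectral Sparsifier Is a Quantum Cut Sparsifier, with a Square-Root Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Brakensiek, Kothari, and Putterman proved that every $n$-qubit Quantum Cut (QC) Hamiltonian has a sparsifier with $O(n\log^{11}n/\varepsilon^2)$ terms. We show that *every* classical spectral sparsifier is a QC sparsifier. If the Laplacians of two weighted graphs agree up to a factor $1\pm\varepsilon$, with $\varepsilon\le 1$, then their QC Hamiltonians agree up to $1\pm C\sqrt\varepsilon$ on every state, where $C$ is an absolute constant. The exponent $1/2$ is optimal. Streaming and dynamic algorithms for spectral sparsification therefore carry over to Quantum Cut as black boxes.

We also show that one additional inequality, involving only matrices of polynomial size, removes the square root. This gives QC sparsifiers of the optimal size $O(n/\varepsilon^2)$ in deterministic polynomial time. For graphs with $m$ edges and polynomially bounded weights, the same size is reached in randomized time $\widetilde O(m)+n\cdot\mathrm{poly}(\log n/\varepsilon)$. The proofs study the metric that a quantum state induces on its qubits, and use neither the octopus inequality nor expander decomposition.

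## 1 Introduction

A graph sparsifier is a reweighted subgraph with few edges that can stand in for the original graph. Benczúr and Karger [BK96] built sparsifiers that preserve cuts. Spielman and Teng [ST11] preserved the whole quadratic form $f^\top L_Gf=\sum_{\{u,v\}\in E}w_{uv}(f_u-f_v)^2$ of the Laplacian of $G=(V,E,w)$. Such *spectral* sparsifiers can now be sampled quickly [SS11], built deterministically at optimal size [BSS14], and maintained in streams [KLMMS17] or under updates [ADKKP16].

A graph on $n$ vertices also defines a Hamiltonian on $n$ qubits. Let $A_e$ swap the two qubits in $e$. The *Quantum Cut* (QC) Hamiltonian of $G$ is
$$\mathcal L_G=\sum_{e\in E}w_e\mathcal L_e,\qquad \mathcal L_e=\mathrm{Id}-A_e .$$
The same formula makes sense for sites of any dimension $q\ge2$. We take $q=2$ unless we say otherwise.

**Definition 1.1.** Let $G,H$ be graphs on $V$ with nonnegative weights. We call $H$ an *$\varepsilon$-spectral approximation* of $G$ if $(1-\varepsilon)L_G\preceq L_H\preceq(1+\varepsilon)L_G$, and an *$\varepsilon$-QC approximation* if $(1-\varepsilon)\mathcal L_G\preceq \mathcal L_H\preceq(1+\varepsilon)\mathcal L_G$. An approximation that is a reweighted subgraph of $G$ is a *sparsifier*.

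Answering a question from [BBP26], Basu, Brakensiek, Kothari, and Putterman [BBKP26] showed that every graph has an $\varepsilon$-QC sparsifier with $O(n\log^{11}n/\varepsilon^2)$ edges. For unweighted graphs they gave a randomized near-linear time algorithm that keeps $O(n\log^{29}n/\varepsilon^2)$ edges. They asked whether $O_\varepsilon(n)$ edges suffice.

On states of Hamming weight one, $\mathcal L_G$ acts as $L_G$, so every QC approximation is a spectral approximation. These states span only $n$ of the $2^n$ dimensions. We ask how much they determine about the rest:

> *Does a spectral sparsifier already preserve the energy of every quantum state?*

### 1.1 Our Results

The answer is yes, and we determine the loss in accuracy up to a constant factor.

**Theorem 1.2 (Main).** *There is an absolute constant $C$ such that the following hold.*

1. *For all graphs $G,H$ and all $\varepsilon\in(0,1]$, if $H$ is an $\varepsilon$-spectral approximation of $G$, then $H$ is a $C\sqrt\varepsilon$-QC approximation of $G$. For sites of dimension $q$, the error is at most $Cq^3\sqrt\varepsilon$.*
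2. *For every $\varepsilon\in(0,1)$, some weighted graph on four vertices has an $\varepsilon$-spectral sparsifier that is not a $\sqrt{\varepsilon/2}$-QC sparsifier.*

The theorem assumes nothing about how $H$ was obtained. We may therefore run any spectral sparsification algorithm with accuracy $(\varepsilon/C)^2$. Doing so with the algorithms of [KLMMS17] and [ADKKP16] gives the following.

**Corollary 1.3.** *For unweighted graphs and $\varepsilon\in(0,1)$, with high probability:*

1. *An $\varepsilon$-QC sparsifier can be computed in $\widetilde O(n/\varepsilon^4)$ space from one pass over a stream of edge insertions and deletions.*
2. *An $\varepsilon$-QC sparsifier with $n\cdot\mathrm{poly}(\log n/\varepsilon)$ edges can be maintained under oblivious insertions and deletions, in amortized time $\mathrm{poly}(\log n/\varepsilon)$ per update.*

When we choose the sparsifier ourselves, the square-root loss can be avoided.

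**Theorem 1.4.** *Let $G$ be a weighted graph with $n$ vertices and $m$ edges, and let $\varepsilon\in(0,1)$.*

1. *An $\varepsilon$-QC sparsifier with $O(n/\varepsilon^2)$ edges can be computed in deterministic polynomial time.*
2. *Sampling edges by effective resistance gives an $\varepsilon$-QC sparsifier with $O(n\log n/\varepsilon^2)$ edges, with high probability.*
3. *If the ratio of the largest to the smallest weight is $\mathrm{poly}(n)$, then an $\varepsilon$-QC sparsifier with $O(n/\varepsilon^2)$ edges can be computed with high probability in time $\widetilde O(m)+n\cdot\mathrm{poly}(\log n/\varepsilon)$.*

For $\varepsilon\ge n^{-1/2}$, even spectral sparsifiers need $\Omega(n/\varepsilon^2)$ edges in the worst case [BSS14, CKST19]. The size in parts 1 and 3 is therefore optimal.

### 1.2 The Kikuchi Formulation

The level-$k$ Kikuchi graph $\mathcal K_{G,k}$ has the $k$-subsets of $V$ as its vertices. Two sets are joined with weight $w_e$ when their symmetric difference is the edge $e$. The operator $\mathcal L_G$ is the direct sum of the Laplacians of these graphs [BBKP26], so Theorem 1.2 says that the first level controls all the others.

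**Theorem 1.5.** *If $H$ is an $\varepsilon$-spectral approximation of $G$ with $\varepsilon\le1$, then $\mathcal K_{H,k}$ is a $C\sqrt\varepsilon$-spectral approximation of $\mathcal K_{G,k}$ for every $0\le k\le n$. The square root is necessary already for $k=2$.*

### 1.3 Challenges in Proving Theorem 1.2

Since $H$ is arbitrary, matrix concentration is unavailable. We instead fix a state $\psi$ and study its pairwise energies $\rho(u,v)=\langle\psi,\mathcal L_{uv}\psi\rangle$. Two difficulties arise.

1. If the $\rho(u,v)$ were squared Euclidean distances, we could apply the spectral guarantee to each coordinate and lose nothing. Part 2 of Theorem 1.2 shows that in general they are not.
2. Approximating $\rho$ by squared Euclidean distances up to a constant factor is not enough. That compares $\mathcal L_H$ and $\mathcal L_G$ up to the same constant, however small $\varepsilon$ is.

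### 1.4 Our Techniques

**Energies are Euclidean up to a diagonal term.** Squared Euclidean distances are characterized by the inequality $-\sum x_ux_v\rho(u,v)\ge0$ for vectors $x$ with sum zero. We prove that energies satisfy it up to an error $O(\sum_u x_u^2\rho(o,u))$, where the root $o$ can be chosen freely.

**Matrix square roots.** To show that $\mathcal L_H-\mathcal L_G$ is $O(\eta)$ relative to $\mathcal L_G$, we amplify the difference and consider $M=2L_G\pm(L_H-L_G)/\eta$. We apply the inequality above to each column of $M^{1/2}$, rooted at its own index. The errors add up to the energy of an auxiliary graph $J$, whose Laplacian is controlled by commutators of $M$ with diagonal matrices. A constant-factor comparison between $J$ and $G$ now suffices. We prove that comparison by embedding $\sqrt\rho$ in Euclidean space.

**Bounding the commutator.** An interpolation argument shows that $\varepsilon$-spectral approximation forces the relevant commutator bound with $\eta=O(\sqrt\varepsilon)$. For Theorem 1.4, we build sparsifiers that satisfy it with $\eta=O(\varepsilon)$.

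### 1.5 Related Work

**Comparison of exclusion processes.** Up to sign, $\mathcal L_G$ generates the symmetric exclusion process. Hermon and Salez [HS19] asked whether the Dirichlet forms of two such processes can be related through their one-particle forms. The comparisons we know of in the literature rest on the octopus inequality of Caputo, Liggett, and Richthammer [CLR10], and treat special graphs $H$. These include a single edge [Che17], the complete graph [AK20], and the heat-kernel graph of $G$ [HKS26].

The closest of these results is due to Alon [Alo26, Theorem 1.7]. For qubits it yields $\mathcal L_G\succeq\Omega(\gamma/n)\,\mathcal L_{K_n}$, where $\gamma$ is the spectral gap of $L_G$. This sharpens the bound for expanders used in [BBKP26]. All these bounds are one-sided, whereas Theorem 1.2 compares arbitrary graphs with an error that tends to zero.

**Borrowed tools.** The duality in Lemma 5.2 is that of Linial, London, and Rabinovich [LLR95]. Inequality (3) is the known comparison of Wigner–Yanase skew information with quantum Fisher information [Luo04]. Section 5.2 uses a density net, as in [CDG06], and a Whitney-type partition of unity, as in the theory of Lipschitz extension [LN05]. Lemma 6.3 is modeled on the Landau–Kolmogorov inequality. The algorithms call classical routines from [SS11, CNW16, JRT24].

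### 1.6 Outline

Section 2 fixes notation. Sections 3 and 4 prove the two basic inequalities, and Section 5 derives the constant-factor comparison. Section 6 proves Theorem 1.2, and Section 7 proves Theorem 1.4.

## 2 Preliminaries

We identify $V$ with $[n]$, give non-edges weight zero, and write $\mathbf e_u$ for the standard basis vectors. A *kernel* is a symmetric function $\rho:V\times V\to\mathbb R_{\ge0}$ that vanishes on the diagonal. A real matrix $M$ is *balanced* if it is symmetric and $M\mathbf 1=0$. For such $M$, put
$$\rho[M]=-\frac12\sum_{u,v}M_{uv}\,\rho(u,v).$$
This is linear in $M$, and $\rho[L_G]=\sum_{u<v}w_{uv}\rho(u,v)$.

Throughout, $f$ is a vector in $\mathbb R^V$, and $g$ is a real **antisymmetric** $V\times V$ matrix with rows $g_u$. For $M\succeq0$, let $\|z\|_M^2=z^*Mz$ for vectors $z\in\mathbb C^V$, and let $\|g\|_M^2=\operatorname{tr}(g^\top Mg)$. Both seminorms are monotone in $M$. For a Laplacian,
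$$\|g\|_{L_G}^2=\sum_{u<v}w_{uv}\|g_u-g_v\|_2^2 .$$

For balanced $M$, define the *commutator form*
$$T_M(f,g)=-\sum_{u<v}M_{uv}(f_u-f_v)\,g_{uv}=\tfrac12\langle MF-FM,\,g\rangle, \tag{1}$$
where $F=\operatorname{diag}(f)$ and the inner product is the entrywise one.

**Lemma 2.1.** *For every graph Laplacian $L$, we have $|T_L(f,g)|\le\frac1{\sqrt2}\|f\|_L\|g\|_L$.*

*Proof.* Coordinates $u$ and $v$ of $g_u-g_v$ both equal $g_{uv}$. Hence $\|g\|_L^2\ge2\sum_{u<v}w_{uv}g_{uv}^2$, and the claim follows from Cauchy–Schwarz. ∎

## 3 The Geometry of Swap Energies

**Definition 3.1.** A kernel $\rho$ has *defect $c$* if, for every $o\in V$ and every $x\in\mathbb R^V$ with $\sum_ux_u=0$,
$$\rho[xx^\top]\ge-c\sum_u x_u^2\,\rho(o,u). \tag{2}$$

For $\psi\in(\mathbb C^q)^{\otimes V}$, define the kernel $\rho_\psi(u,v)=\langle\psi,\mathcal L_{uv}\psi\rangle$ for $u\ne v$. Then $\rho_\psi[L_G]=\langle\psi,\mathcal L_G\psi\rangle$.

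**Lemma 3.2.** *The function $\sqrt{\rho_\psi}$ satisfies the triangle inequality, and $\rho_\psi$ has defect $q/2$.*

*Proof.* Write $\rho=\rho_\psi$. Permuting three fixed sites gives a unitary representation of $\mathfrak S_3$, which we split orthogonally into irreducibles. On these three sites, $\rho$ is the sum of the contributions of the components of $\psi$. A trivial or sign component contributes the same value to all three pairs. A two-dimensional component, realized as a vector $z\in\mathbb C^3$ with sum zero, contributes $|z_u-z_v|^2$. The square root of each contribution satisfies the triangle inequality, so $\sqrt\rho$ does too, by Minkowski's inequality.

Now fix $o$. For $u\ne o$ let $\psi_u=\mathcal L_{ou}\psi$. Since $\mathcal L_{ou}^2=2\mathcal L_{ou}$, we have $\|\psi_u\|^2=2\rho(o,u)$. Let $X_u^{ab}$ be the operator $|a\rangle\langle b|$ on site $u$. The matrix
$$\Gamma_{uv}=\operatorname{Re}\Big(\langle\psi_u,\psi_v\rangle+\frac12\sum_{a,b=1}^q\langle X^{ab}_u\psi_u,X^{ab}_v\psi_v\rangle\Big),\qquad u,v\ne o,$$
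is the real part of a Gram matrix, so it is positive semidefinite. The sum $\sum_{a,b}(X_u^{ab})^*X_v^{ab}$ equals $q\cdot\mathrm{Id}$ if $u=v$, and $A_{uv}$ otherwise. In particular, $\Gamma_{uu}=(2+q)\rho(o,u)$.

For $u\neq v$, write $s=A_{ou}$, $t=A_{ov}$, and $r=A_{uv}$. Since $sr=rt$, we have $(1-s)r(1-t)=r(1-t)^2=2r-2rt$. Therefore
$$(1-s)(1+\tfrac12r)(1-t)=1-s-t+r+(st-rt).$$
Both $st$ and $rt$ are 3-cycles on $\{o,u,v\}$, so they are equal or adjoint to each other. Their expectations thus have the same real part, which gives
$$\Gamma_{uv}=\langle\psi,(1-s-t+r)\psi\rangle=\rho(o,u)+\rho(o,v)-\rho(u,v).$$
Finally, if $\sum_u x_u=0$, then
$$2\rho[xx^\top]=\sum_{u,v\ne o}x_ux_v\big(\rho(o,u)+\rho(o,v)-\rho(u,v)\big)=\sum_{u,v\ne o}x_ux_v\Gamma_{uv}-q\sum_ux_u^2\rho(o,u).$$
Since $\Gamma\succeq0$, this proves (2) with $c=q/2$. ∎

These are the only two properties of quantum states that our upper bounds use.

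## 4 Collecting the Defect into a Graph

The next lemma extends (2) from rank-one matrices to more general ones.

**Lemma 4.1.** *Let $L$ be a graph Laplacian, and let $M\succeq L$ be balanced. Suppose that $|T_M(f,g)|\le\beta\|f\|_L\|g\|_L$ for all $f,g$. Then there is a graph $J$ on $V$ such that*

1. *$\rho[M]\ge-c\,\rho[L_J]$ for every kernel $\rho$ of defect $c$, and*
2. *$L_J\preceq2\beta^2L$.*

*Proof.* Let $B=M^{1/2}$, and give the pair $\{u,v\}$ weight $2B_{uv}^2$ in $J$. The columns $B_o$ of $B$ have sum zero, and $M=\sum_oB_oB_o^\top$. Applying (2) to $B_o$ with root $o$ and summing gives
$$\rho[M]\ge-c\sum_{o,u}B_{ou}^2\,\rho(o,u)=-c\,\rho[L_J].$$

For part 2, fix $f$ and let $F=\operatorname{diag}(f)$. Then $f^\top L_Jf=\sum_{u,v}B_{uv}^2(f_u-f_v)^2$ is the squared Frobenius norm of $BF-FB$. Let $F_{ij}$ be the entries of $F$ in a real orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$. Reading $0/0$ as $0$, we get
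$$f^\top L_Jf=\sum_{i,j}\big(\sqrt{\lambda_i}-\sqrt{\lambda_j}\big)^2F_{ij}^2\ \le\ S:=\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}F_{ij}^2. \tag{3}$$
Let $g$ be the matrix with entries $\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}F_{ij}$ in this basis. It is antisymmetric. By (1) we have $2T_M(f,g)=S$, and also
$$\|g\|_L^2\le\|g\|_M^2=\frac12\sum_{i,j}(\lambda_i+\lambda_j)g_{ij}^2=\frac S2 .$$
The hypothesis now gives $S\le2\beta\|f\|_L\sqrt{S/2}$, that is, $S\le2\beta^2\|f\|_L^2$. ∎

## 5 Comparison up to a Constant Factor

To use Lemma 4.1 we must bound $\rho[L_J]$. This section proves the required estimate.

**Proposition 5.1.** *Let $\rho$ be a kernel of defect $c\ge1$ such that $\sqrt\rho$ satisfies the triangle inequality. For all graphs $G,H$ with $L_H\preceq L_G$, we have $\rho[L_H]\le O(c^2)\,\rho[L_G]$.*

### 5.1 Kernels of Small Defect

When the defect is small, Lemma 4.1 bounds the best comparison constant in terms of a fraction of itself.

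**Lemma 5.2.** *Let $\rho$ be a kernel of defect $1/18$ that is positive off the diagonal. Then there are Euclidean vectors $\phi_u$ with $\rho(u,v)\le\|\phi_u-\phi_v\|^2\le4\rho(u,v)$ for all $u,v$.*

*Proof.* Assume $|V|\ge2$. Let $\Lambda$ be the least constant such that $L_H\preceq L_G$ implies $\rho[L_H]\le\Lambda\rho[L_G]$ for all graphs $G,H$ on $V$. It is finite: taking traces shows that $H$ has no more total weight than $G$, so $\Lambda\le\max\rho/\min_{u\ne v}\rho(u,v)$.

Given $L_H\preceq L_G$, let $M=2L_G-L_H\succeq L_G$. Lemma 2.1, applied to both graphs, gives $|T_M(f,g)|\le\frac3{\sqrt2}\|f\|_{L_G}\|g\|_{L_G}$. Lemma 4.1 then provides a graph $J$ with $L_J\preceq9L_G$ and
$$2\rho[L_G]-\rho[L_H]\ge-\tfrac1{18}\rho[L_J]\ge-\tfrac\Lambda2\rho[L_G].$$
Since $G$ and $H$ were arbitrary, $\Lambda\le2+\Lambda/2$. Hence $\Lambda\le4$.

Suppose that the vectors $\phi_u$ do not exist. Then the closed convex cone of squared Euclidean distances misses the compact box $\{\sigma:\rho\le\sigma\le4\rho\}$. So some functional $\sigma\mapsto\sum_{u<v}\alpha_{uv}\sigma(u,v)$ is nonnegative on the cone and negative on the box.

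Let $G$ and $H$ have as their weights the positive and negative parts of $\alpha$. Testing on $\sigma(u,v)=(f_u-f_v)^2$ gives $L_H\preceq L_G$. Testing on the point of the box that equals $4\rho$ where $\alpha>0$, and $\rho$ elsewhere, gives $4\rho[L_G]<\rho[L_H]$. This contradicts $\Lambda\le4$. ∎

### 5.2 Reducing the Defect by Averaging

Averaging over disjoint clusters of size $N$ divides the defect by $N$. We use this to embed a net of cluster centers, and then extend the embedding to all of $V$.

*Proof of Proposition 5.1.* Adding $\tau>0$ to every off-diagonal value of $\rho$ preserves the triangle inequality for $\sqrt\rho$. It also preserves (2), since it raises the left side by $\tau\|x\|^2/2$ and does not raise the right side. Letting $\tau\to0$ at the end, we may assume that $d=\sqrt\rho$ is a metric.

Put $N=\lceil18c\rceil$. It suffices to find Euclidean vectors $\Psi_u$ with
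$$\Omega(1)\,d(u,v)\le\|\Psi_u-\Psi_v\|\le O(N)\,d(u,v), \tag{4}$$
because we can then apply $L_H\preceq L_G$ to each coordinate of $\Psi$ and sum. If $n\le N$, the vectors $\Psi_u=(d(u,y))_{y\in V}$ satisfy (4). So assume $n>N$.

**Step 1: a net.** Let $r(u)>0$ be the least radius for which the closed ball around $u$ has at least $N$ points. Let $S_u$ consist of exactly $N$ points of this ball. The corresponding open ball has fewer than $N$ points, and $|r(u)-r(v)|\le d(u,v)$.

Scan $V$ in nondecreasing order of $r$. Add $u$ to a set $Z$ whenever $d(u,a)>4r(u)$ for all $a$ already in $Z$. Then:

- every $u\in V$ has a point $p(u)\in Z$ with $d(u,p(u))\le4r(u)$;
- distinct $a,b\in Z$ satisfy $d(a,b)>4\max(r(a),r(b))$.

By the second property, the sets $S_a$ for $a\in Z$ are disjoint. Moreover, for distinct $a,b\in Z$,
$$\tfrac12d(a,b)\le d(y,z)\le\tfrac32d(a,b)\qquad\text{for all }y\in S_a,\ z\in S_b. \tag{5}$$

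**Step 2: embedding the net.** For $a,b\in Z$, let $\bar\rho(a,b)$ be the average of $\rho$ over $S_a\times S_b$. Let $\rho'$ be the kernel on $Z$ that agrees with $\bar\rho$ off the diagonal.

Fix $o\in Z$ and $x\in\mathbb R^Z$ with sum zero. Define $\tilde x\in\mathbb R^V$ to be $x_a/N$ on each $S_a$, and zero elsewhere. Applying (2) to $\tilde x$ and averaging over the roots in $S_o$ gives
$$\rho'[xx^\top]-\frac12\sum_ax_a^2\,\bar\rho(a,a)=\rho[\tilde x\tilde x^\top]\ge-\frac cN\sum_ax_a^2\,\bar\rho(o,a).$$
Since $c/N\le1/18$, the term $a=o$ on the right is absorbed by the term $\frac12x_o^2\bar\rho(o,o)$. Hence $\rho'$ has defect $1/18$.

Apply Lemma 5.2 to $\rho'$ and double the resulting vectors. By (5), we obtain
$$d(a,b)\le\|\phi_a-\phi_b\|\le6\,d(a,b)\qquad\text{for all }a,b\in Z. \tag{6}$$

**Step 3: extending to $V$.** Define
$$h_u(y)=\max(r(u)-d(u,y),0),\qquad\pi_u=\frac{h_u}{\|h_u\|_1},\qquad\Phi_u=\sum_y\pi_u(y)\,\phi_{p(y)},$$
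and let $\Psi_u=\Phi_u\oplus h_u$.

If $h_u(y)>0$, then $r(y)\le2r(u)$, and so $d(u,p(y))\le9r(u)$. This gives $d(p(u),p(y))\le13r(u)$, and (6) yields
$$\|\Phi_u-\phi_{p(u)}\|\le78\,r(u). \tag{7}$$
Now fix $u\ne v$ with $r:=r(u)\ge r(v)$, and put $\delta=d(u,v)$.

*Upper bound.* The vector $h_u-h_v$ has fewer than $2N$ nonzero entries, each of absolute value at most $2\delta$. So $\|h_u-h_v\|_2\le\|h_u-h_v\|_1\le4N\delta$. Since $\|h_u\|_1\ge h_u(u)=r$,
$$\|\pi_u-\pi_v\|_1\le\min\Big(2,\frac{2\|h_u-h_v\|_1}{\|h_u\|_1}\Big)\le\min\Big(2,\frac{8N\delta}r\Big).$$
Every $y$ in the support of $\pi_u$ or $\pi_v$ has $d(p(y),p(u))\le13r+\delta$. Therefore
$$\|\Phi_u-\Phi_v\|=\Big\|\sum_y(\pi_u(y)-\pi_v(y))(\phi_{p(y)}-\phi_{p(u)})\Big\|\le6(13r+\delta)\|\pi_u-\pi_v\|_1\le(624N+12)\,\delta .$$

*Lower bound.* We have $d(p(u),p(v))\ge\delta-8r$, so (6) and (7) give $\|\Phi_u-\Phi_v\|\ge\delta-164r$. This is at least $\delta/165$ when $\delta\ge165r$. When $\delta<165r$, we use instead
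$$\|h_u-h_v\|_2\ge h_u(u)-h_v(u)\ge\min(r,\delta)\ge\delta/165 .$$
This proves (4). ∎

## 6 From Spectral Approximation to Quantum Cut Approximation

In this section $L=L_G$ and $D=L_H-L_G$.

### 6.1 A Criterion with Linear Loss

**Definition 6.1.** For $\eta>0$, we call $H$ an *$\eta$-strong approximation* of $G$ if $-\eta L\preceq D\preceq\eta L$ and
$$|T_D(f,g)|\le\eta\,\|f\|_L\|g\|_L\qquad\text{for all }f\text{ and all antisymmetric }g.$$

**Theorem 6.2.** *An $\eta$-strong approximation is an $O(q^3\eta)$-QC approximation for sites of dimension $q$.*

*Proof.* Fix $\psi$, and let $\rho=\rho_\psi$ and $c=q/2$. For either sign, the matrix $M=2L\pm D/\eta$ is balanced and satisfies $M\succeq L$. By Lemma 2.1 and the hypothesis,
$$|T_M(f,g)|\le(\sqrt2+1)\|f\|_L\|g\|_L .$$
Lemmas 3.2 and 4.1 give a graph $J$ with $L_J\preceq12L$ and $\rho[M]\ge-c\,\rho[L_J]$. By Proposition 5.1, $\rho[L_J]\le O(c^2)\rho[L]$. Thus
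$$2\rho[L]\pm\rho[D]/\eta\ge-O(c^3)\,\rho[L].$$
Taking both signs gives $|\rho[D]|\le O(q^3\eta)\rho[L]$. This is the claim, since $\rho[D]=\langle\psi,(\mathcal L_H-\mathcal L_G)\psi\rangle$ and $\rho[L]=\langle\psi,\mathcal L_G\psi\rangle$. ∎

### 6.2 An Interpolation Lemma

We now show that the first condition of Definition 6.1 implies a weaker form of the second. The idea is to test $D$ on the eigenvectors of $g$ after twisting them by phases that depend on $f$.

**Lemma 6.3.** *For $\varepsilon\in(0,1]$, every $\varepsilon$-spectral approximation is a $\sqrt{10\varepsilon}$-strong approximation.*

*Proof.* Since $\varepsilon\le\sqrt{10\varepsilon}$, only the bound on $T_D$ needs proof. The matrix $ig$ is Hermitian, so $ig=\sum_k\sigma_kz_kz_k^*$ with real $\sigma_k\ne0$ and orthonormal $z_k\in\mathbb C^V$. Write $\zeta_k(u,v)=\operatorname{Im}\big(z_k(u)\overline{z_k(v)}\big)$. Then
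$$g_{uv}=\sum_k\sigma_k\zeta_k(u,v),\qquad\|g\|_L^2=\sum_k\sigma_k^2\|z_k\|_L^2,\qquad\sum_k|z_k(u)|^2\le1, \tag{8}$$
where the middle identity uses $gg^\top=(ig)^2$. Define
$$z_k^\pm(u)=e^{\pm if_u/\sigma_k}z_k(u),\qquad W=\frac14\sum_k\sigma_k^2\Big((z_k^+)^*Dz_k^+-(z_k^-)^*Dz_k^-\Big).$$

*$W$ is small.* We have
$$|z_k^\pm(u)-z_k^\pm(v)|\le|z_k(u)-z_k(v)|+|z_k(v)|\,\frac{|f_u-f_v|}{|\sigma_k|}.$$
Squaring, summing, and using (8) gives $\sum_k\sigma_k^2\|z_k^\pm\|_L^2\le2\|g\|_L^2+2\|f\|_L^2$ for each sign. Since $|z^*Dz|\le\varepsilon\|z\|_L^2$ for all $z\in\mathbb C^V$, it follows that
$$|W|\le\varepsilon\big(\|f\|_L^2+\|g\|_L^2\big).$$

*$W$ is close to $T_D(f,g)$.* Let $\Delta_{uv}=w'_{uv}-w_{uv}$, where $w'$ denotes the weights of $H$. Expanding the squares shows that
$$|z_k^+(u)-z_k^+(v)|^2-|z_k^-(u)-z_k^-(v)|^2=4\sin\Big(\frac{f_u-f_v}{\sigma_k}\Big)\zeta_k(u,v).$$
Together with (1) and (8), this gives
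$$W-T_D(f,g)=\sum_{u<v}\Delta_{uv}\sum_k\sigma_k^2\Big(\sin\frac{f_u-f_v}{\sigma_k}-\frac{f_u-f_v}{\sigma_k}\Big)\zeta_k(u,v).$$
Now $|\sin\theta-\theta|\le\theta^2/2$ for all real $\theta$. Also $\sum_k|\zeta_k(u,v)|\le1$, by (8) and Cauchy–Schwarz. Since both graphs have nonnegative weights, $|\Delta_{uv}|\le w_{uv}+w'_{uv}$. Hence
$$|W-T_D(f,g)|\le\tfrac12f^\top(L_G+L_H)f\le\tfrac32\|f\|_L^2 .$$

The two estimates give $|T_D(f,g)|\le\frac52\|f\|_L^2+\varepsilon\|g\|_L^2$. The left side does not change when $(f,g)$ is replaced by $(tf,g/t)$. Taking the infimum over $t>0$ gives $|T_D(f,g)|\le\sqrt{10\varepsilon}\,\|f\|_L\|g\|_L$. ∎

Part 1 of Theorem 1.2 follows by combining Lemma 6.3 with Theorem 6.2.

### 6.3 The Square Root Is Necessary

*Proof of Theorem 1.2, part 2.* Give the three perfect matchings $\{12,34\}$, $\{13,24\}$, $\{14,23\}$ of $K_4$ the weights $a,b,c$. The characters of $\mathbb Z_2^2$ diagonalize the Laplacian for every choice of weights. The eigenvalues are $0$, $2(b+c)$, $2(a+c)$, and $2(a+b)$.

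Put $a=1/\varepsilon-1$. Let $G$ have weights $(a,1,1)$ and let $H$ have weights $(a,2,0)$. The ratios of the nonzero eigenvalues are $1$, $1-\varepsilon$, and $1+\varepsilon$. So $H$ is an $\varepsilon$-spectral sparsifier of $G$.

Let $t=(2a+1)^{-1/2}$, and define a state supported on 2-subsets by
$$\psi(12)=\psi(34)=0,\qquad\psi(13)=\psi(24)=1-t,\qquad\psi(14)=\psi(23)=1+t .$$
Each edge of the three matchings has energy $8t^2$, $2(1+t)^2$, and $2(1-t)^2$, respectively. Therefore
$$\langle\psi,\mathcal L_G\psi\rangle=8+8(2a+1)t^2=16,\qquad\langle\psi,(\mathcal L_H-\mathcal L_G)\psi\rangle=16t .$$
The relative error is $t=\sqrt{\varepsilon/(2-\varepsilon)}>\sqrt{\varepsilon/2}$. ∎

This state lies in level 2, so Theorem 1.5 is proved as well.

## 7 Building Optimal Sparsifiers Efficiently

By Theorem 6.2, it is enough to build strong approximations. Running times count arithmetic operations.

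### 7.1 Lifting the Edge Vectors

Let $L=L_G$, with pseudoinverse $L^+$. For an edge $e=\{u,v\}$ with $u<v$ and $w_e>0$, define
$$a_e=\sqrt{w_e}\,(L^+)^{1/2}(\mathbf e_u-\mathbf e_v),\qquad y_e=a_e\oplus(\mathbf e_v\otimes a_e)\in\mathbb R^{n+n^2}.$$
Recall that $\sum_ea_ea_e^\top\preceq\mathrm{Id}$ and $\|a_e\|^2=w_eR_e$, where $R_e$ is the effective resistance of $e$.

**Lemma 7.1.** *We have $\sum_ey_ey_e^\top\preceq2\,\mathrm{Id}$ and $\sum_e\|y_e\|^2=2\sum_ew_eR_e\le2n$. If numbers $s_e\ge0$ satisfy $\|\sum_e(s_e-1)y_ey_e^\top\|\le\eta$, then the weights $s_ew_e$ define an $\eta$-strong approximation of $G$.*

*Proof.* The matrix $\sum_e(\mathbf e_v\otimes a_e)(\mathbf e_v\otimes a_e)^\top$ is block diagonal, and each of its blocks is a partial sum of $\sum_ea_ea_e^\top$. So both diagonal blocks of the positive semidefinite matrix $\sum_ey_ey_e^\top$ are at most $\mathrm{Id}$. This gives the first bound. The second follows from $\|y_e\|^2=2\|a_e\|^2$.

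Let $Y=\sum_e(s_e-1)y_ey_e^\top$, and let $D$ be the change in the Laplacian. Put
$$\hat f=L^{1/2}f\oplus0,\qquad\hat g=0\oplus\sum_v\mathbf e_v\otimes L^{1/2}g\,\mathbf e_v .$$
Then $\|\hat f\|=\|f\|_L$ and $\|\hat g\|=\|g\|_L$. For an edge $e=\{u,v\}$, the vector $\mathbf e_u-\mathbf e_v$ lies in the range of $L$, so
$$\langle y_e,\hat f\rangle=\sqrt{w_e}\,(f_u-f_v),\qquad\langle y_e,\hat g\rangle=\sqrt{w_e}\,(g_{uv}-g_{vv})=\sqrt{w_e}\,g_{uv}.$$
Thus $\hat f^\top Y\hat f=f^\top Df$ and $\hat f^\top Y\hat g=T_D(f,g)$, and both conditions of Definition 6.1 follow. ∎

The lifted vectors have dimension about $n^2$, but their total squared norm is only $O(n)$. This is what the following extension of [BSS14] requires.

**Fact 7.2** ([CNW16, Section 4]). *Let $\eta\in(0,1)$ and $k\ge1$. Given real vectors with $\sum_iy_iy_i^\top\preceq\mathrm{Id}$ and $\sum_i\|y_i\|^2\le k$, a deterministic polynomial-time algorithm finds $s_i\ge0$, of which $O(k/\eta^2)$ are nonzero, such that $\|\sum_i(s_i-1)y_iy_i^\top\|\le\eta$.*

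*Proof of Theorem 1.4, parts 1 and 2.* Choose $\eta=\Theta(\varepsilon)$ in $(0,1)$ so that, by Theorem 6.2, every $\eta$-strong approximation is an $\varepsilon$-QC approximation. For part 1, apply Fact 7.2 to the vectors $y_e/\sqrt2$, with $k=n$ and accuracy $\eta/2$. Then use Lemma 7.1.

For part 2, take any estimates $\tilde R_e\in[R_e,2R_e]$ and a large constant $K$. Let $p_e=\min(1,Kw_e\tilde R_e\log n/\eta^2)$. Independently for each edge, set $s_e=1/p_e$ with probability $p_e$, and $s_e=0$ otherwise.

Let $b=2\eta^2/(K\log n)$. The matrices $Y_e=(s_e-1)y_ey_e^\top$ have mean zero, and they vanish when $p_e=1$. They satisfy $\|Y_e\|\le b$ and $\sum_e\mathbb E\,Y_e^2\preceq b\sum_ey_ey_e^\top\preceq2b\,\mathrm{Id}$. The matrix Bernstein inequality [Tro15] gives
$$\Pr\Big[\Big\|\sum_eY_e\Big\|>\eta\Big]\le2(n+n^2)\exp\Big(-\frac{\eta^2/2}{2b+b\eta/3}\Big)=n^{-\Omega(K)} .$$
So Lemma 7.1 applies with high probability. Since $\sum_ep_e\le2Kn\log n/\eta^2$, a Chernoff bound gives the claimed number of edges. ∎

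### 7.2 Reweighting Light Edges

Fast graph algorithms work with Laplacians rather than with the lifted vectors. To use them, we show that the commutator condition is automatic when only light edges change. Call an edge $e$ *$k$-light* if one of its endpoints lies in at least $k$ edges of weight at least $w_e$.

**Lemma 7.3.** *Suppose that $H$ differs from $G$ only on $k$-light edges of $G$, and that $|w'_e-w_e|\le w_e$ for every $e$. Then $D=L_H-L_G$ satisfies $|T_D(f,g)|\le\frac2{\sqrt k}\|f\|_{L_G}\|g\|_{L_G}$.*

*Proof.* Fix a vertex $x$. For $v,y\ne x$, let $\mu_{vy}=\min(w_{xv},w_{xy})$. This matrix is positive semidefinite, because it is the Gram matrix of the indicator functions of the intervals $[0,w_{xv}]$. Antisymmetry gives
$$g_{xv}+g_{xy}=(g_{xy}-g_{vy})+(g_{xv}-g_{yv}).$$
Using these two facts in turn,
$$2\sum_vg_{xv}^2\sum_y\mu_{vy}\ \le\ \sum_{v,y}\mu_{vy}(g_{xv}+g_{xy})^2\ \le\ 4\sum_vw_{xv}\|g_x-g_v\|_2^2 .$$
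If $\{x,v\}$ is $k$-light because of its endpoint $x$, then $\sum_y\mu_{vy}\ge kw_{xv}$. Summing over $x$ therefore gives
$$k\sum_{\{u,v\}\ k\text{-light}}w_{uv}\,g_{uv}^2\le4\|g\|_{L_G}^2 .$$
The claim follows from (1) and Cauchy–Schwarz. ∎

We combine this with the partial coloring step inside the sparsification algorithm of Jambulapati, Reis, and Tian. Below, $L_e$ is the Laplacian of a single edge of weight one.

**Fact 7.4** ([JRT24, Sections 3–5]). *There are constants $C_0,c_0>0$ with the following property. Given $\beta\in(0,1)$ and a graph $G$ with $m\ge C_0n$ edges and polynomially bounded weight ratio, a randomized algorithm runs in time $m\cdot\mathrm{poly}(\log n,m/n,1/\beta)$. With high probability it returns $x\in[-1,1]^E$ such that $\pm\sum_ex_ew_eL_e\preceq C_0\sqrt{n/m}\,L_G$, and $|x_e|\ge1-\beta$ for at least $c_0m$ edges.*

*Proof of Theorem 1.4, part 3.* If $\varepsilon\le n^{-1/2}$, return $G$. Otherwise, estimate the effective resistances in time $\widetilde O(m)$ [SS11]. By part 2, we obtain an $(\varepsilon/4)$-QC sparsifier $G_0$ with $m_0=O(n\log n/\varepsilon^2)$ edges.

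If $m_0/n\ge 2^{\sqrt{\log n}}$, we will need a little care with the weight ratio, which we address at the end. Let $K$ be a large constant. While the current graph $G_i$ has $m_i>Kn/\varepsilon^2$ edges, do the following.

1. Put $k=\lfloor m_i/2n\rfloor$, and mark the $k$ heaviest edges at each vertex (all of them, if there are fewer). At least $m_i/2$ edges are unmarked, and they are all $k$-light.
2. Apply Fact 7.4 to the unmarked subgraph with $\beta=\sqrt{n/m_i}$. After replacing $x$ by $-x$ if necessary, at least $c_0m_i/4$ coordinates are at most $-1+\beta$. Round all such coordinates to $-1$.
3. Form $G_{i+1}$ by multiplying the weight of each unmarked edge by $1+x_e$.

The rounding contributes spectral error at most $\beta$. Together with Lemma 7.3, this shows that $G_{i+1}$ is an $O(\sqrt{n/m_i})$-strong approximation of $G_i$. By Theorem 6.2, its QC error is $\varepsilon_i=O(\sqrt{n/m_i})$.

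Since $m_{i+1}\le(1-c_0/4)m_i$, there are $O(\log(m_0/n))$ rounds, and $\sum_i\varepsilon_i=O(\varepsilon/\sqrt K)\le\varepsilon/8$. Each round takes time $n\cdot\mathrm{poly}(\log n/\varepsilon)$.

It remains to keep the weight ratio polynomial. Scale $G$ so that its smallest weight is $1$. Every $G_i$ is a constant-factor spectral approximation of $G$, so its weights are at most $\mathrm{poly}(n)$ and its edges have effective resistance $O(n)$. Before each round, delete all edges of weight below $n^{-5}$. Their total Laplacian is at most $O(n^{-2})L_{G_i}$. By Lemma 3.2 and Proposition 5.1, deleting them causes QC error $O(n^{-2})$. Over all rounds this is at most $\varepsilon/8$, since a round occurs only when $n>K$.

All the errors sum to at most $\varepsilon/2$. The final Hamiltonian therefore lies between $(1-\varepsilon/2)\mathcal L_G$ and $e^{\varepsilon/2}\mathcal L_G\preceq(1+\varepsilon)\mathcal L_G$, and it has at most $Kn/\varepsilon^2$ terms. ∎

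## 8 Conclusion

Spectral approximation implies Quantum Cut approximation with a square-root loss, and a single commutator inequality removes that loss. We leave three questions open.

**Dependence on the local dimension.** Our constants are large and grow as $q^3$. A bound independent of $q$ would extend Theorem 1.2 to the full interchange process.

**Computing the QC error.** When the spectral error $\varepsilon$ is at most $1$, Theorem 1.2 places the QC error between $\varepsilon$ and $C\sqrt\varepsilon$. Can the QC error be estimated up to a constant factor in polynomial time?

**Hypergraphs.** Our argument uses the fact that two-body energies define a metric. We do not know whether the lowest nontrivial Kikuchi level of a hypergraph controls the higher levels in any comparable way.
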